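# A short proof that policy iteration on identified models tracks the true iteration under equicontinuity

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeng, Zhou, Meng and Liu state that each value function and control law produced by policy iteration on an identified control-affine model converges uniformly to its true counterpart as the model error vanishes. Their proof estimates flows and variational equations, and it implicitly takes several constants to be independent of the model. We show that the statement is false without some such uniformity. We then give a short proof under equicontinuity conditions weaker than those the original argument needs. The proof uses one maximum point, one minimum point and a completion of the square. When the compact invariant set is the closure of its interior, our conditions are also necessary along every convergent sequence of models. Other compact invariant sets are covered under a uniform gradient bound, which is likewise implicit in the original argument.

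**Keywords:** nonlinear optimal control, policy iteration, model error, equicontinuity

## 1. Introduction

Optimal feedback laws for nonlinear systems are often computed from a model fitted to data. It is then important to know whether a small model error leads to a small error in the computed feedback.

A standard method of computation is policy iteration (Kleinman, 1968; Saridis and Lee, 1979). It alternates between solving the linear generalized Hamilton–Jacobi–Bellman (GHJB) equation and updating the control from the gradient of the solution. Zeng et al. (2025) apply it to models identified through the Koopman generator. Their main theorem (Theorem 3 in the arXiv version) asserts that every iterate converges as the model and the initial control converge uniformly. Most of their proof estimates the gradient of the value function, using an integral formula, fundamental matrices and Gronwall's inequality.

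More recent work treats related questions. Liu (2026) bounds the error of a value function when the residual is small relative to the running cost, and observes that a small absolute residual is not enough. Lin et al. (2026) bound a time integral of the error in the optimal control under proportional model errors. Chen and Zhu (2026) identify derivatives of the dynamics as well and perturb a stable manifold. These results do not give uniform convergence of the controls at each iteration, and we know of no other proof of the theorem of Zeng et al.

The contributions of this paper are the following:

- We prove the convergence at each fixed iteration, under an explicit uniformity assumption, without comparing trajectories or using variational equations.
- We show that this assumption follows from bounds that the original proof needs. On sets that are the closure of their interior, it is also necessary along every convergent sequence of models.
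- We give counterexamples to the statement as printed, which show that no part of the assumption can be omitted.

## 2. Problem formulation

Let $\Omega\subset\mathbb R^n$ be compact, with $0\in\Omega$. We compare a true system with a family of identified models indexed by $h$:
$$
\dot x=f(x)+g(x)u,\qquad \dot x=f_h(x)+g_h(x)u,\qquad u\in\mathbb R^m .
$$
The coefficients are continuous and $f(0)=f_h(0)=0$. The running cost is $Q(x)+\|u\|_R^2$, where $\|u\|_R^2=u^TR(x)u$. The function $Q$ is continuous and positive definite, and the matrix $R(x)$ is continuous, symmetric and positive definite.

The systems start from admissible controls $\kappa^{(0)}$ and $\kappa_h^{(0)}$, that is, from stabilizing Lipschitz feedbacks that vanish at $0$. With $\|\cdot\|_\infty$ the supremum norm on $\Omega$, the error in the data is
$$
\Delta_h=\max\{\|f_h-f\|_\infty,\ \|g_h-g\|_\infty,\ \|\kappa_h^{(0)}-\kappa^{(0)}\|_\infty\}.
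$$

We call $\Omega$ *regular* if it is the closure of its interior. A function belongs to $C^1(\Omega)$ if it has a $C^1$ extension to a neighbourhood of $\Omega$. Its derivative on a regular set does not depend on the extension. On other sets we fix one extension. Gradients are row vectors.

## 3. Preliminaries of exact policy iteration

For $i\ge1$, the closed-loop field and running cost are
$$
F^{(i)}=f+g\kappa^{(i-1)},\qquad L^{(i)}=Q+\|\kappa^{(i-1)}\|_R^2 .
$$
The $i$-th iteration has two parts.

1. *Policy evaluation* takes a solution $V^{(i)}\in C^1(\Omega)$ of
$$
DV^{(i)}F^{(i)}=-L^{(i)},\qquad V^{(i)}(0)=0. \tag{1}
$$
2. *Policy improvement* sets
$$
\kappa^{(i)}=-\tfrac12R^{-1}g^T(DV^{(i)})^T. \tag{2}
$$

As in Zeng et al. (2025, Section 3.1), it is part of the definition of the iteration that $V^{(i)}$ is $C^1$ and that $\kappa^{(i)}(0)=0$. The same formulas with $f_h,g_h,\kappa_h^{(0)}$ define $F_h^{(i)},L_h^{(i)},V_h^{(i)},\kappa_h^{(i)}$.

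The hypotheses of the original theorem are as follows.

**Assumption 1.** For all $i\ge1$ and all $h$, the functions $F^{(i)},F_h^{(i)},L^{(i)},L_h^{(i)}$ belong to $C^1(\Omega)$, and $\Omega$ is forward invariant under $F^{(i)}$ and $F_h^{(i)}$.

## 4. Description of the method

### 4.1 Value functions

The true value function nearly solves the GHJB equation of the model. Away from the origin, its residual is small relative to the running cost, so a maximum principle applies. Measuring the residual against the cost is the idea of Liu (2026, Theorem 1). Rescaling a solution to make an inequality strict is a classical comparison device; see Ishii (1987).

### 4.2 Control laws

We never prove that the gradients converge uniformly. Uniform convergence of the value functions already makes the gradients converge along suitable points near any interior point. This is the familiar stability argument for viscosity solutions (Crandall et al., 1984; see also Czarnecki and Rifford, 2006).

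Our observation is that these points suffice to identify the limits of the field and the cost of the *next* iteration. Those two limits determine the control through the usual completion of the square (Saridis and Lee, 1979), which Lin et al. (2026) also use for their integral bound. All of these arguments are given in full below.

## 5. Theoretical convergence

We seek a threshold $\delta$ such that $\Delta_h<\delta$ makes the iterates close. This threshold must be independent of $h$, since otherwise the choice $\delta=\Delta_h$ makes the claim empty for every inexact model. Section 6 shows that Assumption 1 alone does not provide such a threshold. We therefore state the required uniformity explicitly.

**Assumption 2.** For each fixed $i\ge1$:

- **(a)** $\sup_h|V_h^{(i)}(x)|\to0$ as $x\to0$ in $\Omega$.
- **(b)** The families $\{F_h^{(i)}\}_h$ and $\{L_h^{(i)}\}_h$ are equicontinuous on $\Omega$.
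- **(c)** If $\Omega$ is not regular, then $\sup_h\|DV_h^{(i)}\|_\infty<\infty$.

**Theorem 1.** *Let Assumption 1 hold.*

*(i) Under Assumption 2, for every $i\ge1$ and $\theta>0$ there is $\delta>0$ such that every $h$ with $\Delta_h<\delta$ satisfies*
$$
\|V_h^{(i)}-V^{(i)}\|_\infty<\theta,\qquad \|\kappa_h^{(i)}-\kappa^{(i)}\|_\infty<\theta .
$$

*(ii) If $\Omega$ is regular and the models form a sequence with $\Delta_h\to0$, then the conclusion of (i) implies Assumption 2.*

**Proof.** For (i), it suffices to prove uniform convergence of the iterates along any sequence of models with $\Delta_h\to0$. We use induction on $i$. Suppose that $\kappa_h^{(i-1)}\to\kappa^{(i-1)}$ uniformly, as is given for $i=1$. Drop the superscript $(i)$ and write $+$ for $(i+1)$. Then $F_h\to F$ and $L_h\to L$ uniformly.

**Step 1 (Value functions).** Fix $\varepsilon\in(0,1)$. By (a), there is an open ball $B$ about $0$ such that $|V|,|V_h|\le\varepsilon$ on $\Omega\cap B$ for all $h$. On $\Omega\setminus B$ we have $L_h\ge Q\ge c$ for some $c>0$. By (1),
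$$
r_h:=D(V-V_h)F_h=DV\,F_h+L_h\longrightarrow DV\,F+L=0
$$
uniformly. For all models far enough along the sequence, the two functions $\psi_\pm=\pm(V-V_h)-\varepsilon V_h$ therefore satisfy
$$
D\psi_\pm F_h=\pm r_h+\varepsilon L_h>0\qquad\text{on }\Omega\setminus B .
$$
A trajectory of $F_h$ starting in $\Omega\setminus B$ stays in $\Omega$ and initially increases $\psi_\pm$. Hence $\psi_\pm$ attains its maximum over $\Omega$ in $B$, where it is at most $3\varepsilon$. Thus $|V-V_h|\le3\varepsilon+\varepsilon V_h$ on $\Omega$, and so
$$
(1-\varepsilon)\|V_h-V\|_\infty\le\varepsilon\,(3+\|V\|_\infty).
$$
As $\varepsilon$ is arbitrary, $V_h\to V$ uniformly.

**Step 2 (Control laws).** Let $\Omega$ be regular; Appendix A gives this step for other sets. Fix an interior point $x$, and let $x_h$ minimize $V_h(y)-V(y)+\|y-x\|^2$ over $y\in\Omega$. Comparison with $y=x$ gives $\|x_h-x\|^2\le2\|V_h-V\|_\infty\to0$. So $x_h$ is eventually interior, and
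$$
DV_h(x_h)=DV(x_h)-2(x_h-x)^T\longrightarrow DV(x).
$$
By (2), $\kappa_h(x_h)\to\kappa(x)$. Hence $F_h^+(x_h)\to F^+(x)$ and $L_h^+(x_h)\to L^+(x)$.

By (b), we may replace $x_h$ by $x$ in the last two limits. Interior points are dense in the compact set $\Omega$, so (b) also makes the convergence $F_h^+\to F^+$, $L_h^+\to L^+$ uniform on $\Omega$. In particular, the controls $\kappa_h$ are uniformly bounded, because $\|\kappa_h\|_R^2\le L_h^+$. It follows that
$$
g(\kappa_h-\kappa)=F_h^+-F^++(f-f_h)+(g-g_h)\kappa_h \tag{3}
$$
tends to zero uniformly. Finally, $DV\,g=-2\kappa^TR$ by (2), so
$$
\|\kappa_h-\kappa\|_R^2=L_h^+-L^++DV\,g(\kappa_h-\kappa)\longrightarrow0
$$
uniformly. Since $R$ is uniformly positive definite on $\Omega$, the induction is complete.

For (ii), the conclusion of (i) makes $V_h^{(i)}$, $F_h^{(i)}$ and $L_h^{(i)}$ converge uniformly for every $i$. A uniformly convergent sequence of continuous functions on a compact set is equicontinuous. This gives (b), and it gives (a) because $V_h^{(i)}(0)=0$. ∎

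**Remark 2 (Comparison with the original proof).** In Zeng et al. (2025, Appendix A), $\delta$ is computed from the following quantities, among others:

- bounds $C_{A_h}$ and $C_{L_h}$ on the derivatives of $F_h^{(i)}$ and $L_h^{(i)}$;
- a time $T_1$ after which the tail of the cost integral for $V_h^{(i)}$ is at most $\theta/2$;
- a time $T_2$ after which the tail of the integral for $DV_h^{(i)}$ is at most $\theta/\|R^{-1}\|$.

For that argument to give a $\delta$ independent of $h$, these quantities must be chosen independently of $h$. We read the derivative bounds as a common Lipschitz constant $K$; on a convex set the two are equivalent. Then (b) is immediate. Trajectories and fundamental matrices grow at most by the factor $e^{Kt}$, so
$$
0\le V_h^{(i)}(x)\le KT_1e^{KT_1}\|x\|+\frac\theta2,\qquad
\|DV_h^{(i)}\|_\infty\le KT_2e^{KT_2}+\frac{\theta}{\|R^{-1}\|}.
$$
The first bound gives (a), since $\theta$ is arbitrary, and the second gives (c).

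The original proof also uses $\|DF_h-DF\|_\infty\le C\|F_h-F\|_\infty$, the analogous inequality for $L$, and a Lipschitz bound on $DL_h$. These do not follow from $C^1$ regularity, and Theorem 1 needs none of them.

**Remark 3 (Checking condition (a)).** Suppose that the $L_h^{(i)}$ have a common Lipschitz constant $K$. Suppose also that trajectories of $F_h^{(i)}$ starting in a fixed neighbourhood of $0$ satisfy $\|x(t)\|\le Me^{-\lambda t}\|x(0)\|$, with $M,\lambda>0$ independent of $h$. Integrating (1) gives $0\le V_h^{(i)}(x)\le KM\|x\|/\lambda$ in that neighbourhood, so (a) holds.

## 6. Counterexamples

In both examples, $\Omega=[-1,1]$, $R=1$, $\kappa^{(0)}=\kappa_h^{(0)}=0$ and $0<h\le1/2$. All closed-loop fields and costs are smooth, and all closed-loop fields point strictly towards $0$. Thus Assumption 1 holds and every control is admissible. Moreover, $\Delta_h\to0$ as $h\to0$. Each example therefore refutes the statement under Assumption 1 alone.

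### 6.1 Failure of the value functions without (a)

Let $g=g_h=0$, $Q=x^4$, and
$$
f=-x^3,\qquad f_h=-x\big((x-h)^2+h^8\big).
$$
The models are cubic polynomials whose coefficients converge. All controls vanish, so (b) holds. For every $i$ we have $V^{(i)}=x^2/2$, whereas
$$
V_h^{(i)}(1)=\int_0^1\frac{s^3\,ds}{(s-h)^2+h^8}\ \ge\ \int_h^{h+h^4}\frac{h^3}{2h^8}\,ds=\frac1{2h}.
$$

### 6.2 Failure of the control laws without (b)

Choose a smooth $\varphi:\mathbb R\to[0,1]$ supported in $[-2,2]$, with $\varphi(1)=1$. Let $g=g_h=1$, $Q=x^2$, and
$$
f=-x,\qquad f_h=-a_h(x)\,x,\qquad a_h(x)=\frac1{1+\varphi(x/h)/h}.
$$
Then $\Delta_h\le2h$. Equations (1) and (2) give $DV_h^{(i)}=2k_i(x)x$ and $\kappa_h^{(i)}=-k_i(x)x$, where
$$
k_0=0,\qquad k_i=\frac{1+k_{i-1}^2}{2(a_h+k_{i-1})}>0 .
$$
The true iterates are obtained by replacing $a_h$ with $1$. For $i\ge1$,
$$
k_i-k_{i+1}=\frac{(k_i-k_{i-1})^2}{2(a_h+k_i)}\ge0 .
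$$
Hence $|DV_h^{(i)}|\le2k_1|x|\le3$, and (a) holds. However, $\kappa_h^{(1)}(h)-\kappa^{(1)}(h)=-1/2$ for every $h$.

## 7. Conclusion

We gave a short proof of the convergence theorem of Zeng et al., with its implicit uniformity made explicit and weakened. The printed statement is false without such an assumption. On regular sets, our assumption characterizes exactly the convergent sequences of models for which the conclusion holds. As in the original proof, $\delta$ may depend on the iteration number, and no rate of convergence is claimed.

## Appendix A. Step 2 on an arbitrary compact invariant set

When interior points are not dense, we use short trajectories in their place. The mean value argument below is the one familiar from Barbalat's lemma (Khalil, 2002).

**Proof.** Keep the notation of the proof of Theorem 1, and put
$$
W_h=V_h-V,\qquad p_h=DW_h,\qquad d_h=\kappa_h-\kappa,\qquad v=\kappa-\kappa^{(i-1)} .
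$$
Write $o(1)$ for a term that tends to zero uniformly. Step 1 gives $W_h=o(1)$. By (c), both $p_h$ and $d_h$ are uniformly bounded. Equations (1), (2) and the identity (3) therefore give
$$
p_hF=o(1),\qquad p_hg=-2d_h^TR+o(1),\qquad gd_h=F_h^+-F^++o(1). \tag{4}
$$
Since $F^+=F+gv$, we obtain
$$
p_hF^+=-2d_h^TRv+o(1),\qquad p_hF_h^+=-2d_h^TR(v+d_h)+o(1). \tag{5}
$$

Suppose that $\|d_h\|_\infty\not\to0$. Along a subsequence there are points $x_h\to x$ in $\Omega$ with $d_h(x_h)\to d\ne0$. We claim that $d_h(y_h)\to d$ whenever $y_h\to x$ in $\Omega$. Set $e_h=d_h(y_h)-d_h(x_h)$. The last relation in (4), together with (b), gives $g(x)e_h\to0$. The middle relation then gives
$$
2e_h^TR(x)e_h=\big(p_h(x_h)-p_h(y_h)\big)g(x)e_h+o(1)\longrightarrow0,
$$
which proves the claim.

Choose $\tau_h>0$ with $\tau_h\to0$ and $\|W_h\|_\infty/\tau_h\to0$. The trajectories of $F^+$ and $F_h^+$ from $x_h$ stay in $\Omega$ and have uniformly bounded speed. Apply the mean value theorem to $W_h$ along each of them on $[0,\tau_h]$. This yields points $y_h,z_h\to x$ in $\Omega$ with
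$$
|(p_hF^+)(y_h)|,\ |(p_hF_h^+)(z_h)|\ \le\ 2\|W_h\|_\infty/\tau_h\longrightarrow0 .
$$
By (5) and the claim, $d^TR(x)v(x)=0$ and $d^TR(x)(v(x)+d)=0$. Subtracting gives $d^TR(x)d=0$, contrary to $d\ne0$. ∎

Condition (c) cannot be omitted, because (1) does not control derivatives transverse to a thin set. Take $\Omega=[-1,1]\times\{0\}$, $Q=\|x\|^2$, $R=1$, and
$$
f=-x,\qquad g=0,\qquad g_h=(0,h)^T,\qquad f_h=f-g_hx_1,\qquad \kappa^{(0)}=\kappa_h^{(0)}=x_1 .
$$
Then $V_h^{(i)}=x_1^2-2x_1x_2/h$ and $\kappa_h^{(i)}=x_1$ satisfy (1) and (2) on $\Omega$. Assumption 1 and conditions (a) and (b) hold, and $\Delta_h=h$. Yet $\kappa^{(i)}=0$ for all $i\ge1$.
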